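\documentclass[12pt, letterpaper]{article}

\usepackage[fleqn]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\newcommand\gss{\mathcal{G}}
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathbb{K}}
\newcommand\E{\mathbb{E}}
\newcommand\Prob{\mathbb{P}}
\newcommand\Img{\operatorname{Im}}

\title{Data length of Q-learning for discrete-time Markovian jump linear systems: A random subspace approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least-squares Q-learning for a Markovian jump linear system (MJLS) requires the quadratic regression of every mode to have full rank. This paper studies how long a trajectory must be for this to happen. The plant is disturbance-free, its state and mode are measured, the Markov chain is irreducible, and the excitation noise has a density. Suppose that the plant, with $n$ states and $m$ inputs, is reachable with index $\nu$, and that every matrix $[A_i~B_i]$ has full row rank. We prove that the expected data length is $O(\nu(n+m)^2)$, with a constant that depends only on the chain. This order is attained when a fair coin switches between two controllable modes. For that chain and one input, the worst case is $\Theta(n^3)$, although the regression has only $O(n^2)$ unknowns and the model can be identified in $O(n^2\log n)$ expected steps. The rank assumption cannot be dropped. Without it, for the same chain, one input and zero initial state, the regression of a reachable plant can stay singular forever, and the largest finite expected data length is $2^{n^2/2+O(n)}$. The main tool is a bound on the growth of a subspace generated by random invertible maps, which does not depend on the numerical values of the maps.
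\end{abstract}

\section{Introduction}
Markovian jump linear systems describe plants whose dynamics change abruptly according to a finite Markov chain. They are standard models for component failures and unreliable communication links. When the model is known, their quadratic optimal control reduces to coupled Riccati equations \citep{costa2005}.

When the model is unknown, the optimal gains can be learned from data. In \cite{bradtke1994}, the Q-function of a time-invariant linear system is estimated by least squares (LS) on the quadratic monomials of the state and input. In \cite{badfar2024}, this approach is developed for MJLS, with one kernel matrix and one regression for each mode. The convergence proof given there applies once all the regressions are nonsingular. The authors ask for an exciting input and for at least as many samples of each mode as there are unknowns. They then estimate the length of the experiment by counting the visits of the chain to each mode.

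Several lines of research concern the richness of such data. For controllable time-invariant systems, \cite{willems2005} shows that a persistently exciting input gives input-state data of full linear rank, and \cite{lopez2023} bases a Q-learning method on that result. In \cite{tian2026}, excitation of a quadratic regression is established for a time-invariant system with Gaussian noise. For switched systems, \cite{petreczky2023} gives conditions on the input and the switching signal under which the data determine the model. Identification rates for MJLS are obtained in \cite{sattar2021} and \cite{sayedana2024}, where process noise excites every state direction. Identifiability in Q-learning for regime-switching diffusions is studied in \cite{zhang2026}. Finally, a reachable switched system with invertible state matrices has a single switching sequence along which it is controllable \citep{ge2001}, and the minimal length of such a sequence is estimated in \cite{mason2025}.

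In the setting of \cite{badfar2024}, there is no process noise and the learner cannot choose the modes. The excitation must therefore be carried through the state space by the random switching itself. Waiting for the chain to produce a prescribed favorable sequence gives bounds that are exponential in the length of that sequence. To our knowledge, it has not been asked how long the experiment really takes, or whether it ends at all whenever the model is identifiable.

The contributions of this paper are as follows. We consider an irreducible chain, an excitation noise with a density, and a reachable plant whose matrices $[A_i~B_i]$ have full row rank. For a fixed chain, we prove that the expected data length is at most a constant times the number of unknowns times the reachability index. Under the same assumptions, a random switching sequence makes the plant controllable after polynomially many steps with high probability. A two-mode example shows that the factor given by the reachability index is necessary, whatever input is used. Lastly, we remove the rank assumption for fair-coin switching and zero initial state. Identification then takes at most $2^{n}$ expected steps up to a polynomial factor, while the Q-learning regression may need $2^{n(n+1)/2}$ expected steps or may never become solvable.

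The proof uses the canonical filtration of a supermodular function, an idea due to \cite{harder1975}. We show that this filtration is almost invariant under the dynamics whenever the rank of the data grows slowly. This step is a quantitative relative of the argument of \cite{furstenberg1963} that stationary measures do not charge proper subspaces. For permutation matrices, our random subspaces correspond to the inverted orbits of \cite{bartholdi2012}, and polynomial bounds are familiar from random walks on graphs \citep{aleliunas1979}. Generic ranks are treated by linear algebra over a function field, as in \cite{grizzle1993}.

The paper proceeds as follows. Section~\ref{sec:background} describes the system and states the problem. Section~\ref{sec:growth} proves the growth bound for random subspaces, and Section~\ref{sec:length} applies it to Q-learning. Section~\ref{sec:worst} analyzes the worst cases, and Section~\ref{sec:conclusion} concludes.

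\vspace{\baselineskip}
\noindent\textbf{Notation:} Probability and expectation are written $\Prob$ and $\E$. The column space of $B$ is $\Img B$. A form of degree $e$ is a real homogeneous polynomial of degree $e$, possibly zero. The field of real rational functions of $z\in\R^l$ is $\R(z)$. Densities and null sets refer to Lebesgue measure, and logarithms have base two.

\section{Background and problem statement}\label{sec:background}
This section introduces the system and the regression used by Q-learning, and then defines the data length.

\subsection{System description}
Consider the MJLS
\begin{equation}\label{eq:sys}
\gss:\quad x_{k+1}=A_{\theta_k}x_k+B_{\theta_k}u_k,
\end{equation}
where $x_k\in\R^n$, $u_k\in\R^m$, and $\theta_k$ is a Markov chain on $\Theta=\{1,\dots,N\}$ with transition probabilities $p_{ij}$. The state and the mode are measured, and $(x_0,\theta_0)$ is fixed. We write $i\to j$ when $p_{ij}>0$. We also put $z_k=[x_k^T~u_k^T]^T$ and $l=n+m$.

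\begin{assumption}\label{as:chain}
The chain is irreducible.
\end{assumption}

Let $\pi$ be the stationary distribution. The frequency of the rarest transition is
\begin{equation}
\kappa=\min_{i\to j}\pi_ip_{ij}.
\end{equation}
The \emph{fair chain} is the chain with $N=2$ and all $p_{ij}=1/2$.

To describe the directions that the input can excite in each mode, define
\begin{equation}\label{eq:reach}
\mathcal R_j^0=\{0\},\qquad
\mathcal R_j^{s+1}=\sum_{i:\,i\to j}\big(A_i\mathcal R_i^s+\Img B_i\big).
\end{equation}

\begin{definition}
The system $\gss$ is reachable if, for some $s$, we have $\mathcal R_j^s=\R^n$ for all $j\in\Theta$. The least such $s$ is the reachability index $\nu$.
\end{definition}

The spaces \eqref{eq:reach} increase with $s$, and they remain constant after any step at which none of them grows. Hence $\nu\le Nn$. For the fair chain they do not depend on $j$, so $\nu\le n$.

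\begin{assumption}\label{as:reach}
The system $\gss$ is reachable.
\end{assumption}

\begin{assumption}\label{as:onto}
For every $i\in\Theta$, the matrix $[A_i~B_i]$ has rank $n$.
\end{assumption}

Assumption~\ref{as:onto} holds for every mode in which $A_i$ is invertible, as is the case for sampled differential equations. It also holds for every mode in which $(A_i,B_i)$ is controllable.

\subsection{Q-learning regression}
Let $Q_i$ and $R_i$ be the cost weights, let $P=(P_1,\dots,P_N)$ be the current value matrices, and put $\mathcal E_i(P)=\sum_jp_{ij}P_j$. An iteration of the algorithm in \cite{badfar2024} computes symmetric kernel matrices $H_i$ from the equations
\begin{equation}\label{eq:regression}
z_k^TH_iz_k=x_k^TQ_ix_k+u_k^TR_iu_k+x_{k+1}^T\mathcal E_i(P)x_{k+1},
\end{equation}
taken at the times $k$ with $\theta_k=i$. There are $l(l+1)/2$ unknowns for each mode. The LS normal matrix of mode $i$ is invertible exactly when no nonzero quadratic form vanishes at all the samples $z_k$ of that mode. Similarly, the data determine $[A_i~B_i]$ exactly when no nonzero linear form vanishes at those samples.

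\subsection{Problem statement}
\begin{definition}\label{def:T}
For $e\in\{1,2\}$, let $V_t$ be the space of $N$-tuples $(v_1,\dots,v_N)$ of forms of degree $e$ on $\R^l$ such that $v_{\theta_k}(z_k)=0$ for all $k<t$. The data length of degree $e$ is
\begin{equation}
T_e=\inf\{t:\ V_t=\{0\}\}.
\end{equation}
\end{definition}

Thus $T_1$ is the length needed for identification, and $T_2$ is the length needed to solve \eqref{eq:regression}. The objective is to bound $\E[T_2]$ without knowing the entries of $A_i$ and $B_i$. Assumption~\ref{as:reach} is necessary for this purpose. Indeed, $x_0=0$ implies $x_k\in\mathcal R^k_{\theta_k}$, so an unreachable system started at zero has $T_1=T_2=\infty$.

\begin{assumption}\label{as:input}
The input is $u_k=\mu_k+\xi_k$, where $\mu_k$ is a measurable function of $\theta_0,\dots,\theta_k$, $z_0,\dots,z_{k-1}$ and $x_k$. The excitation noises $\xi_k$ have densities, and they are independent of one another and of the chain.
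\end{assumption}

The policy $\mu_k$ need not be stabilizing. The next lemma shows that it has no effect on the data length.

\begin{lemma}\label{lem:generic}
Under Assumption~\ref{as:input}, almost surely $T_e$ equals its minimum over all input sequences, for the given $x_0$ and the realized mode sequence.
\end{lemma}

\begin{proof}
Condition on the mode sequence. For each $t$, the vector $(u_0,\dots,u_{t-1})$ has a density, and each minor of each regression matrix is a polynomial in that vector. A minor that is not identically zero is therefore nonzero almost surely. Hence all these matrices have the largest possible rank.
\end{proof}

\section{Growth of random subspaces}\label{sec:growth}
In this section, we study an abstract recursion for a random subspace. It will be used twice in Section~\ref{sec:length}, first over $\R$ and then over $\R(z)$.

\subsection{Subspace recursion}
Let $\K$ be a field and let $d\ge1$. For each $i\in\Theta$, fix a subspace $G_i\subseteq\K^d$ and semilinear bijections $\sigma_{i,\xi}$ of $\K^d$, indexed by $\xi\in\R^m$. Here semilinear means linear up to an automorphism of $\K$. Such maps preserve sums, intersections and dimensions of subspaces. We impose the following condition.
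\begin{itemize}
\item[(Z)] For every $i$ and all subspaces $U,W$, each of the inclusions $\sigma_{i,\xi}U\subseteq W$ and $W\subseteq\sigma_{i,\xi}U$ holds either for all $\xi$ or only for a null set of $\xi$.
\end{itemize}
Let the $\xi_k$ be independent standard Gaussian vectors, independent of the chain. Put $\sigma_k=\sigma_{\theta_k,\xi_{k+1}}$ and
\begin{equation}\label{eq:S}
S_k=\sum_{s=0}^{k-1}\sigma_0\sigma_1\cdots\sigma_{s-1}G_{\theta_s},\qquad k\ge1.
\end{equation}
The dimensions $\dim(S_k\cap U)$ and $\dim(\sigma_{i,\xi}S_k\cap U)$ are assumed to be measurable in $\xi$ and the noises. This is automatic in our applications, where they are given by ranks of polynomial matrices.

The growth of $S_k$ is compared with that of deterministic spaces, which are allowed to use all the maps and also their inverses. Set $W_i^1=G_i$ and
\begin{equation}\label{eq:ball}
W_i^{a+1}=W_i^a+\sum_{j:\,i\to j}\ \sum_{\xi}\sigma_{i,\xi}W_j^a
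+\sum_{j:\,j\to i}\ \sum_{\xi}\sigma_{j,\xi}^{-1}W_j^a.
\end{equation}
An integer $\rho$ is called a \emph{radius} of the recursion if $W_i^\rho=\K^d$ for all $i$.

\subsection{Convergence proof of the subspace recursion}
We first attach a family of deterministic subspaces to a random subspace $S\subseteq\K^d$. For a subspace $U$ and a real number $t$, define
\begin{equation}\label{eq:excess}
\begin{aligned}
f(U)&=\E[\dim(S\cap U)],\\
\psi(t)&=\sup_U\{f(U)-t\dim U\},\\
\varepsilon_t(U)&=\psi(t)-f(U)+t\dim U\ \ge0.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:filtration}
For all but finitely many $t$, called regular, there is a unique subspace $U(t)$ with $\varepsilon_t(U(t))=0$. Moreover, the following hold for every regular $s$, every real $t$ and every subspace $W$.
\begin{itemize}
\item[(a)] If $\varepsilon_t(W)<s-t$, then $U(s)\subseteq W$.
\item[(b)] If $\varepsilon_t(W)<t-s$, then $W\subseteq U(s)$.
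\item[(c)] If $s<1$ and $W\subseteq S$ almost surely, then $W\subseteq U(s)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $(S\cap U)+(S\cap W)\subseteq S\cap(U+W)$, the dimension formula gives $f(U)+f(W)\le f(U\cap W)+f(U+W)$. Consequently,
\begin{equation}\label{eq:submod}
\varepsilon_t(U\cap W)+\varepsilon_t(U+W)\le\varepsilon_t(U)+\varepsilon_t(W).
\end{equation}
Let $f^{(r)}$ be the supremum of $f$ over the subspaces of dimension $r$. Then $\psi(t)=\max_{0\le r\le d}(f^{(r)}-tr)$. Call $t$ regular if the maximizing $r$ is unique, which excludes finitely many values. For such $t$, there is $\beta>0$ such that $\varepsilon_t\ge\beta$ on all subspaces of dimension different from $r$.

Suppose that two distinct subspaces satisfy $\varepsilon_t<\beta$. Both have dimension $r$, whereas their sum and intersection do not, and this contradicts \eqref{eq:submod}. Since $\inf\varepsilon_t=0$, exactly one subspace satisfies $\varepsilon_t<\beta$, and it satisfies $\varepsilon_t=0$.

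Now put $U=U(s)$. For (a), let $b=\dim U-\dim(U\cap W)$. Optimality of $U$ gives $f(U)-f(U\cap W)\ge sb$. By \eqref{eq:submod},
\begin{equation*}
\varepsilon_t(W)\ge\varepsilon_t(U\cap W)-\varepsilon_t(U)\ge(s-t)b,
\end{equation*}
so the hypothesis forces $b=0$. For (b), let $b=\dim(U+W)-\dim U$. Optimality gives $f(U+W)-f(U)\le sb$, and hence
\begin{equation*}
\varepsilon_t(W)\ge\varepsilon_t(U+W)-\varepsilon_t(U)\ge(t-s)b.
\end{equation*}
Again $b=0$. In case (c), we have $\psi(1)=0$ and $\varepsilon_1(W)=0$, so (b) applies with $t=1$.
\end{proof}

\begin{theorem}\label{th:growth}
Suppose that Assumption~\ref{as:chain} and condition {\rm(Z)} hold, and that $\rho$ is a radius. Then, for every $i\in\Theta$ and every integer $s\ge1$,
\begin{equation}\label{eq:growth}
\E[\,d-\dim S_k\mid\theta_0=i\,]\le 2^{-s}d
\qquad\text{for all } k\ge2s\lceil\rho d/\kappa\rceil.
\end{equation}
\end{theorem}

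\begin{proof}
In this proof, $\theta_0$ has the stationary distribution. Let $\delta_i(k)$ be the left side of \eqref{eq:growth}, and put $\delta(k)=\sum_i\pi_i\delta_i(k)$. These quantities are non-increasing in $k$. Fix $k\ge1$, and let
\begin{equation*}
q=\delta(k)-\delta(k+1).
\end{equation*}
Apply Lemma~\ref{lem:filtration} to the law of $S_k$ given $\theta_0=i$. Denote the resulting objects by $f_i$, $\psi_i$, $\varepsilon_{i,t}$ and $U_i(t)$.

We begin with a balance inequality. Let $S_k'$ be the space \eqref{eq:S} built from the sequences shifted by one time step. Then $S_k\subseteq S_{k+1}=G_{\theta_0}+\sigma_0S'_k$. Therefore, every subspace $U$ satisfies
\begin{equation}\label{eq:onestep}
\dim(S_k\cap U)\le\dim(S'_k\cap\sigma_0^{-1}U)+\dim S_{k+1}-\dim S'_k.
\end{equation}
Given $\theta_0$, $\xi_1$ and $\theta_1=j$, the space $S_k'$ has the law of $S_k$ started from mode $j$. By stationarity, the last difference in \eqref{eq:onestep} has expectation $q$.

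Let $t$ be regular for all modes. Take $U=U_{\theta_0}(t)$ in \eqref{eq:onestep}, subtract $t\dim U=t\dim\sigma_0^{-1}U$, and take expectations. The result is
\begin{equation*}
\E[\psi_{\theta_0}(t)]\le
\E\big[\psi_{\theta_1}(t)-\varepsilon_{\theta_1,t}(\sigma_0^{-1}U_{\theta_0}(t))\big]+q.
\end{equation*}
The terms in $\psi$ cancel by stationarity. Since $\varepsilon\ge0$, each transition $i\to j$ satisfies
\begin{equation}\label{eq:balance}
\E\big[\varepsilon_{j,t}(\sigma_{i,\xi_1}^{-1}U_i(t))\big]\le q/\kappa.
\end{equation}

Next, we show that the subspaces $U_i(t)$ are almost invariant. Choose $\eta>q/\kappa$ such that $1-a\eta$ is regular for all modes and all integers $a\ge1$. Only countably many $\eta$ are excluded. Write $U_i^a=U_i(1-a\eta)$. Parts (b) and (c) of Lemma~\ref{lem:filtration} give
\begin{equation}\label{eq:nested}
G_i\subseteq U_i^1\subseteq U_i^2\subseteq\cdots.
\end{equation}
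Let $i\to j$. By \eqref{eq:balance}, we have $\varepsilon_{j,1-a\eta}(\sigma_{i,\xi}^{-1}U_i^a)<\eta$ on a set of $\xi$ of positive measure. For those $\xi$, parts (a) and (b) of the lemma give
\begin{equation*}
U_j^{a-1}\subseteq\sigma_{i,\xi}^{-1}U_i^a\subseteq U_j^{a+1},
\end{equation*}
where the first inclusion is asserted for $a\ge2$. By (Z), these inclusions hold for all $\xi$. Thus
\begin{equation}\label{eq:move}
\sigma_{i,\xi}U_j^a\subseteq U_i^{a+1},\qquad
\sigma_{i,\xi}^{-1}U_i^a\subseteq U_j^{a+1}\qquad(a\ge1,\ \xi\in\R^m).
\end{equation}

Comparing \eqref{eq:nested} and \eqref{eq:move} with \eqref{eq:ball}, we obtain $W_i^a\subseteq U_i^a$ by induction. In particular, $U_i^\rho=\K^d$. This space maximizes $f_i(U)-(1-\rho\eta)\dim U$, and the zero subspace gives the value zero. Hence $f_i(\K^d)\ge(1-\rho\eta)d$, that is, $\delta_i(k)\le\rho\eta d$. Let $\eta$ decrease to $q/\kappa$, and put $b=\lceil\rho d/\kappa\rceil$. We arrive at
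\begin{equation}\label{eq:poincare}
\Delta(k):=\max_i\delta_i(k)\le b\,\big(\delta(k)-\delta(k+1)\big)\qquad(k\ge1).
\end{equation}

Finally, sum \eqref{eq:poincare} over $2b$ consecutive indices starting at $k$. Monotonicity gives $2b\,\Delta(k+2b-1)\le b\,\delta(k)\le b\,\Delta(k)$. Thus $\Delta$ is at least halved every $2b-1$ steps. Since $\Delta(1)\le d$, the proof is complete.
\end{proof}

\section{Data length of Q-learning}\label{sec:length}
Throughout this section, Assumptions~\ref{as:chain}--\ref{as:input} hold. We first show that random switching soon gives the state a density. We then bound the growth of the regression rank from such a state, and finally combine the two estimates.

\subsection{Controllability along a random mode sequence}
By Assumption~\ref{as:onto}, there are matrices $F_i\in\R^{m\times l}$ for which
\begin{equation*}
M_i=\begin{bmatrix}[A_i~~B_i]\\ F_i\end{bmatrix}
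\end{equation*}
is invertible. By Lemma~\ref{lem:generic}, the law of $T_e$ is the same for all inputs satisfying Assumption~\ref{as:input}. For the analysis, we may therefore take $u_0=\xi_0$ and $u_{k+1}=F_{\theta_k}z_k+\xi_{k+1}$, with standard Gaussian noises. The learner does not need to know $F_i$. With $J=[0~~I_m]^T\in\R^{l\times m}$, the samples obey
\begin{equation}\label{eq:aug}
z_{k+1}=M_{\theta_k}z_k+J\xi_{k+1}.
\end{equation}
By \eqref{eq:reach}, the spaces $\mathcal Z_j^s=\mathcal R_j^s\times\R^m$ satisfy
\begin{equation}\label{eq:Z}
\mathcal Z_j^0=\Img J,\qquad
\mathcal Z_j^{s+1}=\Img J+\sum_{i:\,i\to j}M_i\mathcal Z_i^s,\qquad
\mathcal Z_j^\nu=\R^l.
\end{equation}
The following constant is used in the rest of the section:
\begin{equation}
\gamma=\lceil(4\nu+N+4)/\kappa\rceil.
\end{equation}

\begin{lemma}\label{lem:control}
Let $s\ge1$ be an integer and let $k\ge2\gamma sl$. For every initial mode, with probability at least $1-l2^{-s}$, the modes $\theta_0,\dots,\theta_{k-1}$ are such that the affine map $(\xi_0,\dots,\xi_k)\mapsto z_k$ is onto $\R^l$.
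\end{lemma}

\begin{proof}
Take $\K=\R$, $d=l$, $G_i=\Img J$ and $\sigma_{i,\xi}=M_i^{-1}$. Condition (Z) is trivial. By \eqref{eq:ball} and \eqref{eq:Z}, we have $\mathcal Z_j^a\subseteq W_j^{a+1}$, so $\nu+1$ is a radius. Theorem~\ref{th:growth} and Markov's inequality give $\Prob[S_k\ne\R^l]\le l2^{-s}$. The linear part of the map in the statement has the image $M_{\theta_{k-1}}\cdots M_{\theta_0}S_{k+1}$, which is $\R^l$ whenever $S_k=\R^l$.
\end{proof}

\subsection{Rank growth from a generic state}
Let $V$ be a space of $N$-tuples of forms of degree $e\in\{1,2\}$ on $\R^l$, with $d=\dim V\ge1$. Choose a basis $v^1,\dots,v^d$ and define the regressors
\begin{equation*}
\varphi_i(z)=[v_i^1(z),\dots,v_i^d(z)]^T.
\end{equation*}
Run \eqref{eq:aug} from an indeterminate $z_0=z$. Let $r_k$ be the rank over $\R(z)$ of the vectors $\varphi_{\theta_s}(z_s)$, $0\le s<k$. For fixed modes and noises, $r_k$ is also their ordinary rank for almost every real value of $z$.

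\begin{lemma}\label{lem:rank}
For every initial mode, every integer $s\ge1$ and every $k\ge2\gamma sd$, we have $\E[d-r_k]\le2^{-s}d$.
\end{lemma}

\begin{proof}
Take $\K=\R(z)$ and $G_i=\K\varphi_i$. For $w\in\K^d$, define
\begin{equation*}
(\sigma_{i,\xi}w)(z)=w(M_iz+J\xi).
\end{equation*}
Since $M_i$ is invertible, this is a semilinear bijection. Moreover, $\sigma_0\cdots\sigma_{s-1}\varphi_{\theta_s}$ is the vector $\varphi_{\theta_s}(z_s)$, so $\dim S_k=r_k$.

To check (Z), choose bases of $U$ and $W$ with polynomial entries. Place the substituted basis of $U$ beside the basis of $W$. The two inclusions say that this matrix has rank at most $\dim W$ or at most $\dim U$, respectively. Each condition says that certain minors vanish identically in $z$. This is a system of polynomial equations in $\xi$, and its solution set is either $\R^m$ or a null set.

It remains to show that $4\nu+N+4$ is a radius. For $h\in\R^l$, define the translation $(\tau_hw)(z)=w(z+h)$. Say that $h$ has \emph{cost $c$ at mode $j$} if $\tau_hW_j^a\subseteq W_j^{a+c}$ for all $a\ge1$. Direct substitution gives
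\begin{equation}\label{eq:conj}
\tau_{M_ih+J\xi}=\sigma_{i,0}^{-1}\,\tau_h\,\sigma_{i,\xi}.
\end{equation}
Suppose that $i\to j$ and that $h$ has cost $c$ at $i$. By \eqref{eq:ball} and \eqref{eq:conj}, the vector $M_ih+J\xi$ has cost $c+2$ at $j$. The zero vector has cost zero, so every $J\xi$ has cost two at every mode. Induction in \eqref{eq:Z} now shows that, for each $j$, the space $\R^l$ has a basis of vectors of cost $2\nu+2$ at $j$.

Let $e=2$, and write $v_j^a(z)=z^T\Gamma_j^az$ with $\Gamma_j^a$ symmetric. For $h,h'$ in this basis,
\begin{equation}\label{eq:second}
(\tau_h-1)(\tau_{h'}-1)\varphi_j
=2\,[h^T\Gamma_j^1h',\dots,h^T\Gamma_j^dh']^T\in W_j^{4\nu+5}.
\end{equation}
These vectors are constant in $z$, so all the substitutions fix them. Any two modes are joined by a path of length at most $N-1$. Hence the vectors \eqref{eq:second} lie in $W_i^{4\nu+N+4}$ for every $i$.

If $\alpha\in\R^d$ is orthogonal to all these vectors, for all $j$, then $\sum_a\alpha_a\Gamma_j^a=0$ for every $j$. This means $\sum_a\alpha_av^a=0$, and so $\alpha=0$. The vectors therefore span $\R^d$ over $\R$, and thus $\K^d$ over $\K$. For $e=1$, the same argument applies to the first differences $(\tau_h-1)\varphi_j$. Theorem~\ref{th:growth} now gives the result.
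\end{proof}

\subsection{Bound on the data length}
\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. If Assumptions~\ref{as:chain}--\ref{as:input} hold, then for every $(x_0,\theta_0)$,
\begin{align}
\E[T_2]&\le\Lambda:=C\,\frac{\nu+N}{\kappa}\,Nl^2,\label{eq:main2}\\
\E[T_1]&\le C\,\frac{\nu+N}{\kappa}\,Nl\log(Nl).\label{eq:main1}
\end{align}
Moreover, $\Prob\big[T_2>s\lceil2\Lambda\rceil\big]\le2^{-s}$ for every integer $s\ge1$.
\end{theorem}

\begin{proof}
Fix $e$, and let $d_t=\dim V_t$ as in Definition~\ref{def:T}. Let $\mathcal F_t$ be generated by $\theta_0,\dots,\theta_t$ and $\xi_0,\dots,\xi_{t-1}$. It determines both $V_t$ and $z_t-J\xi_t$. We claim that, for all integers $s,s'\ge1$,
\begin{equation}\label{eq:round}
\E[d_{t+k}\mid\mathcal F_t]\le\big(l2^{-s}+2^{-s'}\big)d_t,
\qquad k=2\gamma(sl+s'd_t).
\end{equation}

To prove this, condition on $\mathcal F_t$, assume $d_t\ge1$, and put $t'=t+2\gamma sl$. Let $\Omega$ be the event that $(\xi_t,\dots,\xi_{t'})\mapsto z_{t'}$ is onto. It depends only on the modes before time $t'$. By Lemma~\ref{lem:control}, it fails with probability at most $l2^{-s}$, and in that case we use $d_{t+k}\le d_t$.

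On $\Omega$, the vector $z_{t'}$ has a density, even after conditioning on all the modes and on the noises after time $t'$. Form the regressors $\varphi_i$ from the space $V=V_t$. Their values at the $2\gamma s'd_t$ samples starting at time $t'$ then have, almost surely, the generic rank $r$ of the preceding subsection. Hence $d_{t+k}\le d_t-r$ on $\Omega$. By the Markov property at time $t'$ and Lemma~\ref{lem:rank}, the expectation of $d_t-r$, given $\mathcal F_t$ and the modes up to $t'$, is at most $2^{-s'}d_t$. This proves \eqref{eq:round}. The estimate also holds at finite stopping times, as is seen by splitting according to their values.

For $e=2$, put $D=d_0=Nl(l+1)/2$, $s=\lceil\log4l\rceil$ and $s'=2$. Define $t_0=0$ and $t_{a+1}=t_a+2\gamma(sl+2d_{t_a})$. By \eqref{eq:round}, we have $\E[d_{t_a}]\le2^{-a}D$. In particular, $\Prob[d_{t_a}>0]\le\min(1,2^{-a}D)$. Adding the lengths of the rounds that start with $d_{t_a}>0$ gives
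\begin{equation*}
\begin{aligned}
\E[T_2]&\le2\gamma sl\sum_{a\ge0}\Prob[d_{t_a}>0]+4\gamma\sum_{a\ge0}\E[d_{t_a}]\\
&\le2\gamma sl(\log D+3)+8\gamma D.
\end{aligned}
\end{equation*}
Since $s(\log D+3)=O(Nl)$ and $\gamma\le10(\nu+N)/\kappa$, this proves \eqref{eq:main2}.

For $e=1$, we have $d_t\le Nl$. Take $s=s'=\lceil\log(4Nl^2)\rceil$. The right side of \eqref{eq:round} is then at most $1/2$, so each round ends with $V_t=\{0\}$ with conditional probability at least $1/2$. A round has at most $2\gamma s(N+1)l$ steps, which proves \eqref{eq:main1}.

Finally, divide time into windows of length $\lceil2\Lambda\rceil$. Conditionally on the past, \eqref{eq:main2} applies from the start of each window. By Markov's inequality, the samples of that window alone make all the regressions nonsingular with probability at least $1/2$. The tail bound follows.
\end{proof}

\begin{remark}
The algorithm in \cite{badfar2024} uses the first $L$ samples of each mode. If $T_2\le L$, these include all the samples taken before time $T_2$. Under the assumptions of Theorem~\ref{th:main}, the choice $L=s\lceil2\Lambda\rceil$ therefore makes an iteration well defined with probability at least $1-2^{-s}$, whatever its initial state and gains.
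\end{remark}

\begin{remark}\label{rem:lti}
For a single controllable mode, counting the unknowns is essentially correct: $T_2\le n+l(l+1)/2$ almost surely. Indeed, $z_t$ has a density for every $t\ge n$, so the almost sure rank of a block of consecutive samples after time $n$ depends only on the length of the block. If this rank fails to increase once, then by shifting the block it never increases again. By Theorem~\ref{th:main}, it must then be full.
\end{remark}

\section{Worst-case analysis}\label{sec:worst}
In this section, we show that the order $\nu l^2$ in Theorem~\ref{th:main} is attained, and we then remove Assumption~\ref{as:onto}. The chain is the fair chain throughout. All the examples are mean-square stable with zero input, so they satisfy the stabilizability assumption of \cite{badfar2024}.

\subsection{Systems with full row rank}
Let the state consist of $c\ge6$ cells $x^{(1)},\dots,x^{(c)}\in\R^m$, so that $n=cm$. Consider the two-way shift register
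\begin{equation}\label{eq:tape}
x_{k+1}=\begin{cases}
(u_k,\,x_k^{(1)},\dots,x_k^{(c-1)}),&\theta_k=1,\\
(x_k^{(2)},\dots,x_k^{(c)},\,u_k),&\theta_k=2.
\end{cases}
\end{equation}
Each mode is controllable, so Assumption~\ref{as:onto} holds. The space $\mathcal R_j^s$ consists of the first $s$ and the last $s$ cells, so $\nu=\lceil c/2\rceil$. With zero input, the norm of the state never increases, and any $c$ consecutive equal modes bring it to zero. This gives mean-square stability.

\begin{theorem}\label{th:lower}
Consider \eqref{eq:tape} with the fair chain, and let $g=\lfloor c/6\rfloor$. For every initial condition and every choice of inputs,
\begin{equation}
\E[T_2]\ge g^3m^2,\qquad \E[T_1]\ge g^2m.
\end{equation}
In particular, $\E[T_2]=\Omega(\nu l^2)$ and $\E[T_1]=\Omega(\nu l)$.
\end{theorem}

\begin{proof}
Let $\omega_k$ be the number of right shifts minus the number of left shifts before time $k$. Define $t_0=0$ and
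\begin{equation*}
t_{a+1}=\min\{k>t_a:\ |\omega_k-\omega_{t_a}|=g\}.
\end{equation*}
A simple symmetric random walk leaves $(-g,g)$ after $g^2$ steps on average. By symmetry, prescribing its first step does not change this mean. Hence $\E[t_a]=ag^2$.

Let $y_k\in\R^{2gm}$ consist of the cells $2g+1,\dots,4g$ of $x_k$. Suppose that $t_a\le k<t_{a+1}$, and trace the content of one of these cells, say cell $b$, backward in time. At a time $s\in[t_a,k]$, it occupies position $b-(\omega_k-\omega_s)$. Since $|\omega_k-\omega_s|\le2g-2$, this position is never an end of the register. The content is thus that of cell $b-(\omega_k-\omega_{t_a})$ of $x_{t_a}$. It follows that $y_k$ takes at most $2g-1$ values during $[t_a,t_{a+1})$, and at most $a(2g-1)$ values before time $t_a$.

For $a=gm^2$, this number is smaller than $gm(2gm+1)$, the dimension of the space of quadratic forms in $y$. Some nonzero quadratic form therefore vanishes at all the samples, and $T_2>t_{gm^2}$. For $a=m$, the number is smaller than $2gm$, so $T_1>t_m$ in the same way. Taking expectations completes the proof.
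\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower}, together with $\nu\le n$, give the following result.

\begin{corollary}
Consider the fair chain and $m=1$. The supremum of $\E[T_2]$ over the $n$-dimensional systems satisfying Assumptions~\ref{as:reach}--\ref{as:input} is $\Theta(n^3)$. The supremum of $\E[T_1]$ is $\Omega(n^2)$ and $O(n^2\log n)$.
\end{corollary}

By Remark~\ref{rem:lti}, either mode of \eqref{eq:tape} alone would need only $O(n^2)$ samples when $m=1$. The additional factor $n$ is caused by the switching.

\subsection{Systems without full row rank}
Let $X^s$ be the set of states that can be reached from zero in $s$ steps, using any modes and inputs. These sets increase with $s$, and $X^s$ spans $\mathcal R_j^s$. In general, $X^s$ is a union of subspaces, and it can span $\R^n$ while lying in a quadric.

\begin{theorem}\label{th:singular}
Consider the fair chain, let $x_0=0$, and suppose that Assumptions~\ref{as:reach} and~\ref{as:input} hold. Put $s_*=n(n+3)/2$.
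\begin{itemize}
\item[(a)] We have $\E[T_1]\le l(n+2)2^{n+2}$.
\item[(b)] If a nonzero quadratic form vanishes on $X^{s_*}\times\R^m$, then $T_2=\infty$. Otherwise, $\E[T_2]\le l(l+1)(s_*+2)2^{s_*+1}$.
\item[(c)] For $m=1$ and every $n\ge2$, there is a mean-square stable reachable system with $T_2=\infty$, and another with $2^{n(n+1)/2}\le\E[T_2]<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that no nonzero form of degree $e$ vanishes on $X^s\times\R^m$. At a time $t$ with $V_t\ne\{0\}$, choose $v\in V_t$ and $j$ with $v_j\ne0$. There is a sequence of $s$ modes along which, starting from zero, $v_j(z_s)$ is a nonzero polynomial in the inputs $u_0,\dots,u_s$. Starting from another state changes only the terms of degree less than $e$, so the polynomial remains nonzero.

Consequently, $\dim V_t$ has decreased almost surely once this sequence has occurred after time $t$ and been followed by a sample in mode $j$. Considering disjoint blocks of $s+1$ modes bounds the expected wait by $(s+2)2^{s+1}$. Hence
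\begin{equation}\label{eq:crude}
\E[T_e]\le(s+2)2^{s+1}\dim V_0.
\end{equation}
Taking $e=1$ and $s=n$ proves (a). Taking $e=2$ and $s=s_*$ proves the bound in (b).

For the other case of (b), let $Y^s$ be the span of $\{(1,x,xx^T):x\in X^s\}$. For fixed $i$ and $u$, the map $x\mapsto A_ix+B_iu$ acts linearly on these triples, and $Y^{s+1}$ is the sum of the images of $Y^s$. Thus the increasing sequence $Y^s$ is constant after its first repetition. Its dimension starts at one and is at most $1+s_*$, so it is constant from $s_*$ onward. For fixed $u$, a quadratic form in $(x,u)$ is a linear function of the triple. A form that vanishes on $X^{s_*}\times\R^m$ therefore vanishes at every sample, and $T_2=\infty$.

To prove (c), take distinct numbers $\lambda_1,\dots,\lambda_n\in(0,1)$ and set
\begin{equation*}
A_1=0,\quad B_1=b=[1,\dots,1]^T,\quad
A_2=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\quad B_2=0.
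\end{equation*}
This system is mean-square stable. The set $X^s$ is the union of the lines spanned by $A_2^ab$, $0\le a<s$. By the Vandermonde determinant, the system is reachable.

First let the $\lambda_i$ be reciprocals of distinct primes, and put $h=n(n+1)/2$. The $h$ products $\lambda_i\lambda_j$ with $i\le j$ are distinct. Hence the matrices $(A_2^ab)(A_2^ab)^T$, $0\le a<h$, span the symmetric matrices. If a quadratic form vanishes on $X^{s_*}\times\R$, then setting $u=0$ shows that its state block is zero. Setting $x=0$ shows that its input block is zero, and reachability then removes the cross term. By (b), we have $\E[T_2]<\infty$.

On the other hand, the regression of mode $2$ requires states on at least $h$ different lines. It therefore needs a sample in mode $2$ on a line with $a\ge h-1$. This requires a visit to mode $1$ followed by $h$ consecutive visits to mode $2$. The mean waiting time for $h$ consecutive heads of a fair coin is $2^{h+1}-2\ge2^h$, which gives the lower bound.

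Next let $\lambda_i=2^{-i}$ and $n\ge3$. The coordinates of every reachable state satisfy $x^{(1)}x^{(3)}=(x^{(2)})^2$, so $T_2=\infty$. For $n=2$, use instead
\begin{equation}\label{eq:small}
A_1=0,\quad B_1=\begin{bmatrix}1\\0\end{bmatrix},\quad
A_2=\frac12\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B_2=0.
\end{equation}
This system is mean-square stable, and its reachable states form the two coordinate axes. It is therefore reachable, while $x^{(1)}x^{(2)}$ vanishes at every sample.
\end{proof}

In \eqref{eq:small}, Assumption~\ref{as:onto} fails in only one mode, and there by only one rank. Both modes are visited infinitely often, and the model is identified in finite expected time. Nevertheless, no input makes \eqref{eq:regression} uniquely solvable from $x_0=0$.

\begin{remark}
The gap between $T_1$ and $T_2$ can be avoided by using pairs of samples, as \cite{lopez2023} does for time-invariant systems. If $\theta_k=\theta_{k'}=i$, the kernel matrix also satisfies
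\begin{equation*}
z_k^TH_iz_{k'}=x_k^TQ_ix_{k'}+u_k^TR_iu_{k'}+x_{k+1}^T\mathcal E_i(P)x_{k'+1}.
\end{equation*}
These equations determine all the kernel matrices at time $T_1$. The results above measure how much data this modification can save for MJLS.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
This paper has bounded the length of the experiment required by LS Q-learning for a disturbance-free MJLS, with an irreducible chain and an excitation noise that has a density. For reachable systems in which every $[A_i~B_i]$ has full row rank, the expected length is $O(\nu(n+m)^2)$ for a fixed chain, and this order is attained for the fair chain. Without the rank assumption, the expected length can be exponential in $n^2$ or infinite, even though the model is identifiable. The results concern exact rank and do not bound the condition number of the regression. The best dependence on the chain, and the logarithmic gap in the bounds for identification, remain open.

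\begin{thebibliography}{99}

\bibitem[Aleliunas et~al., 1979]{aleliunas1979}
Aleliunas, R., Karp, R.~M., Lipton, R.~J., Lov\'asz, L., and Rackoff, C. (1979).
Random walks, universal traversal sequences, and the complexity of maze problems.
In \emph{20th Annual Symposium on Foundations of Computer Science}, pages 218--223.

\bibitem[Badfar and Tavassoli, 2024]{badfar2024}
Badfar, E. and Tavassoli, B. (2024).
Model-free optimal controller for discrete-time Markovian jump linear systems: A Q-learning approach.
arXiv:2408.03077.

\bibitem[Bartholdi and Erschler, 2012]{bartholdi2012}
Bartholdi, L. and Erschler, A. (2012).
Growth of permutational extensions.
\emph{Inventiones Mathematicae}, 189:431--455.

\bibitem[Bradtke et~al., 1994]{bradtke1994}
Bradtke, S.~J., Ydstie, B.~E., and Barto, A.~G. (1994).
Adaptive linear quadratic control using policy iteration.
In \emph{Proceedings of the American Control Conference}, pages 3475--3479.

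\bibitem[Costa et~al., 2005]{costa2005}
Costa, O.~L.~V., Fragoso, M.~D., and Marques, R.~P. (2005).
\emph{Discrete-Time Markov Jump Linear Systems}. Springer.

\bibitem[Furstenberg, 1963]{furstenberg1963}
Furstenberg, H. (1963).
Noncommuting random products.
\emph{Transactions of the American Mathematical Society}, 108:377--428.

\bibitem[Ge et~al., 2001]{ge2001}
Ge, S.~S., Sun, Z., and Lee, T.~H. (2001).
Reachability and controllability of switched linear discrete-time systems.
\emph{IEEE Transactions on Automatic Control}, 46(9):1437--1441.

\bibitem[Grizzle, 1993]{grizzle1993}
Grizzle, J.~W. (1993).
A linear algebraic framework for the analysis of discrete-time nonlinear systems.
\emph{SIAM Journal on Control and Optimization}, 31(4):1026--1044.

\bibitem[Harder and Narasimhan, 1975]{harder1975}
Harder, G. and Narasimhan, M.~S. (1975).
On the cohomology groups of moduli spaces of vector bundles on curves.
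\emph{Mathematische Annalen}, 212:215--248.

\bibitem[Lopez et~al., 2023]{lopez2023}
Lopez, V.~G., Alsalti, M., and M\"uller, M.~A. (2023).
Efficient off-policy Q-learning for data-based discrete-time LQR problems.
\emph{IEEE Transactions on Automatic Control}, 68(5):2922--2933.

\bibitem[Mason and Girard, 2025]{mason2025}
Mason, P. and Girard, A. (2025).
Controllable sequences of minimal length for discrete-time switched linear control systems.
arXiv preprint.

\bibitem[Petreczky and Bako, 2023]{petreczky2023}
Petreczky, M. and Bako, L. (2023).
On the notion of persistence of excitation for linear switched systems.
\emph{Nonlinear Analysis: Hybrid Systems}, 48.

\bibitem[Sattar et~al., 2021]{sattar2021}
Sattar, Y., Du, Z., Tarzanagh, D.~A., Balzano, L., Ozay, N., and Oymak, S. (2021).
Identification and adaptive control of Markov jump systems: Sample complexity and regret bounds.
arXiv:2111.07018.

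\bibitem[Sayedana et~al., 2024]{sayedana2024}
Sayedana, B., Afshari, M., Caines, P.~E., and Mahajan, A. (2024).
Strong consistency and rate of convergence of switched least squares system identification for autonomous Markov jump linear systems.
\emph{IEEE Transactions on Automatic Control}, 69.

\bibitem[Tian et~al., 2026]{tian2026}
Tian, Y., Zhang, K., Tedrake, R., and Sra, S. (2026).
Cost-driven representation learning for linear quadratic Gaussian control: Part II.
arXiv:2603.07437.

\bibitem[Willems et~al., 2005]{willems2005}
Willems, J.~C., Rapisarda, P., Markovsky, I., and De~Moor, B.~L.~M. (2005).
A note on persistency of excitation.
\emph{Systems \& Control Letters}, 54(4):325--329.

\bibitem[Zhang et~al., 2026]{zhang2026}
Zhang, X., Li, N., Li, X., and Xu, Z.~Q. (2026).
Identifiability-driven learning methods for stochastic linear quadratic problems with regime switching: Partial exploration and multiple behavior policies.
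arXiv:2607.26456.

\end{thebibliography}
\end{document}
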